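# Persistent excitation and single-electrode identification of generic biophysical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for adaptive observers of conductance-based networks assume persistent excitation. We determine when this assumption holds. We consider noise-free networks of any size and wiring, with logistic activation functions, Gaussian time constants and at least two ionic currents per neuron. The inputs are constant, or periodic and analytic. For all maximal conductances and almost all cell-specific kinetics, a trajectory is persistently exciting if and only if every neuron remains active. A distributed observer with two states per conductance then converges for all positive gains. For almost all parameters, one voltage trace also determines the active network upstream of it, including its wiring, kinetics and hidden states. This uniqueness holds up to relabelling and affine changes of hidden voltages, among models with no more unknowns and with known inputs and reversal potentials.

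## I. Introduction

Closed-loop control of a living neuronal circuit requires a model that can be updated while the circuit operates. Burghi and Sepulchre [1] designed adaptive observers for this purpose, and Burghi, O'Leary and Sepulchre [2] distributed the update rule over membrane currents. Both analyses assume persistent excitation (PE). As noted in [1], this assumption is hard to check because it concerns the trajectories of a nonlinear system, although spiking is expected to supply it.

Linear theory offers little support for that expectation, since it requires a number of input frequencies proportional to the number of parameters [3]. A rhythmic circuit can have thousands of parameters and no input. The consistency result of [4] relies on voltage-clamp feedback, which alters the behaviour under study. For autonomous systems, PE has been reduced to a rank condition [5], which must still be verified for each model. It has also been established for localized radial basis functions along recurrent orbits [6], but there the designer chooses the regressors.

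A second difficulty is that most neurons are not recorded. Observer designs such as [7] and identifiability analyses such as [8] concern single cells. A numerical study of a three-cell circuit failed once one cell was hidden [9]. Joly [10] proved observation results from one cell for vector fields that are generic among all smooth fields compatible with a graph. That notion of genericity does not cover a prescribed finite-dimensional model class.

In this paper we address both questions for the model class of [2], with at least two ionic currents per neuron and kinetics that may differ between cells. The basic result is that, for almost all kinetics, the state variables satisfy no polynomial relation along *any* trajectory on which no voltage is constant. It has three consequences, the first and last for constant or periodic analytic inputs.

1. PE is equivalent to sustained activity of all neurons. With all voltages measured and the kinetics known, a local learning rule then converges globally and exponentially.
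2. For almost all parameters, any segment of one voltage trace determines the network upstream, provided no voltage is constant. Uniqueness is among models with no more unknowns, given the inputs and reversal potentials, and up to relabelling and affine changes of hidden voltages.
3. For such parameters, and under sustained activity, an observer driven by that one voltage recovers all states, conductances and kinetic constants from sufficiently close initial estimates.

Our proofs use the complex poles of sigmoids, as Fefferman [11] did for feedforward networks. They also use Chen–Fliess expansions [12], [13], the independence theorem of [14], and classical residue arguments from integration in finite terms [15]. The new step is a dimension count. It shows that a polynomial relation would survive a deformation in which some kinetic curves become infinitely steep while the state stays fixed.

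Section II presents the model. Section III characterizes PE, Section IV treats single-electrode recordings, and Section V discusses limitations. The algebraic proofs are in the Appendix.

*Notation:* We write $\operatorname{trdeg}_K$ for transcendence degree over a field $K$. We write $b\in i$ when an object indexed by $b$ belongs to neuron $i$. "Almost every" refers to Lebesgue measure.

## II. Background

After dividing currents by capacitances, the network is

$$\dot v_i=f_i:=u_i(t)-\sum_{j\in i}\mu_j\,g_j(w)\,(v_i-\nu_j),\qquad i=1,\dots,N. \tag{1a}$$

Each gating variable $w_a$ belongs to the neuron $i$ whose voltage drives it. Intrinsic and synaptic gates obey, respectively,

$$\dot w_a=F_a:=\frac{\sigma_a(v_i)-w_a}{\tau_a(v_i)}, \tag{1b}$$

$$\dot w_a=F_a:=\alpha_a\sigma_a(v_i)(1-w_a)-\beta_aw_a. \tag{1c}$$

As in [2],

$$\sigma_a(v)=\frac1{1+e^{-(v-\rho_a)/\kappa_a}},\qquad \tau_a(v)=\underline\tau_a+(\overline\tau_a-\underline\tau_a)e^{-(v-\zeta_a)^2/\chi_a^2}.$$

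The constants $\mu_j,\alpha_a,\beta_a$ are positive, and $\overline\tau_a>\underline\tau_a>0$. We write $x=(v,w)$.

**Assumption 1.** The inputs $u_i$ are real analytic on $\mathbb R$. The currents of each neuron are as follows.

1. There is one leak current, with $g_j=1$.
2. There are at least two intrinsic currents, and their reversal potentials $\nu_j$ are not all equal. Each has for $g_j$ a nonconstant monomial in the neuron's intrinsic gates. Every intrinsic gate occurs in exactly one current.
3. There is any number of synaptic currents, whose $g_j$ are distinct synaptic gates of other neurons. Every synaptic gate has at least one target.

Each function $\sigma_a$ or $\tau_a$ contains one exponential. Indexing the exponentials by $b$, we write $\sigma_a=\varphi_b$ and $1/\tau_a=\varphi_{b'}/\underline\tau_a$, where

$$\varphi_b=\frac1{1+e_b},\qquad e_b=\exp(r_b+k_bv_i-q_bv_i^2). \tag{2}$$

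Here $q_b=0$ for a sigmoid and $q_b=\chi_a^{-2}$ for a time constant. Let $p$ collect all the $r_b$ and $k_b$. Let $\theta$ collect the $\mu_j,\underline\tau_a,\alpha_a,\beta_a$ and the nonzero $q_b$. For fixed $\theta$, the vector $p$ is a smooth reparametrization of the constants $\rho_a,\kappa_a,\overline\tau_a,\zeta_a$.

Let $\Bbbk_0$ be the countable field generated by the $\nu_j$ and by the values of the inputs and all their derivatives at rational times. Put $\Bbbk=\Bbbk_0(\theta)$.

**Definition 1.** The vector $p$ is *generic* if, for every set $U$ of neurons and every $v\in\mathbb R^N$,

$$\operatorname{trdeg}_{\Bbbk}\,(v_i,\,e_b,\,k_b:\ i\in U,\ b\in i)\ \ge\ 2B_U, \tag{3}$$

where $B_U$ is the number of exponentials in $U$. The pair $(\theta,p)$ is *generic* if, in addition, the entries of $\theta$ are algebraically independent over $\Bbbk_0$.

Taking $v=0$ shows that the $k_b$ are then algebraically independent over $\Bbbk$.

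**Lemma 1.** For every $\theta$, almost every $p$ is generic. Almost every pair $(\theta,p)$ is generic.

*Proof.* The tuples $(v,e,k)$ violating (3) lie in countably many algebraic sets of dimension less than $2B_U$. The $2B_U$ entries of $p$ belonging to $U$ are smooth functions of such a tuple, because $r_b=\log e_b-k_bv_i+q_bv_i^2$. They therefore lie in a null set. For pairs, append $\theta$ to the tuple and work over $\Bbbk_0$. ∎

The asymptotic results need one more assumption.

**Assumption 2.** The inputs are constant or have a common period, and the gates start in $[0,1]$.

The gates then stay in $[0,1]$, and the leak currents keep the voltages bounded.

**Definition 2.** Neuron $i$ is *active* along a solution if there are $T_0,\delta_0>0$ such that $\max v_i-\min v_i\ge\delta_0$ on every interval $[t,t+T_0]$ with $t\ge0$.

This covers spiking or bursting with bounded pauses, whether periodic or not. It also covers sustained subthreshold oscillations.

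## III. Activity and persistent excitation

Let $\mathcal A$ be the ring of functions generated by $\mathbb C$, the inputs and their derivatives. Our main result is the following.

**Theorem 1.** Let Assumption 1 hold and let $p$ be generic. Consider any solution of (1) on an interval, along which no $v_i$ is constant. Then the functions $v_i,w_a,e_b$ satisfy no nonzero polynomial relation with coefficients in $\mathcal A$.

*Proof.* See Appendix A. ∎

**Remark 1.** No initial condition is excluded. This matters because PE is decided on the limit set of a trajectory. A statement about almost every initial state would say nothing about a limit cycle.

**Remark 2.** Some restriction on the parameters is necessary. Two identical neurons with the same inputs and initial state have equal synaptic gates, so a common target cannot separate their weights.

Let $\Phi_j=-g_j(w)(v_i-\nu_j)$, and let $\Phi^i$ be the column of the $\Phi_j$ with $j\in i$. A vector signal $\Phi$ is PE if there are $T,\delta>0$ with

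$$\int_t^{t+T}\Phi\Phi^{\mathsf T}\,ds\succeq\delta I\qquad\text{for all }t\ge0. \tag{4}$$

**Theorem 2.** Let Assumptions 1 and 2 hold and let $p$ be generic. Along any solution, $\Phi^1,\dots,\Phi^N$ are all PE if and only if every neuron is active. In that case the window $T>0$ is arbitrary, and every solution of $\dot\Psi=-\gamma\Psi+\Phi^i$ with $\gamma>0$ is also PE.

*Proof.* Suppose that all neurons are active but (4) fails for some $T$ and every $\delta$. Then there are times $t_n$ and unit vectors $c_n$ with $\int_{t_n}^{t_n+T}(c_n^{\mathsf T}\Phi^i)^2\,ds\to0$. Pass to a subsequence along which $c_n$, $x(t_n)$ and the phase of the input converge.

The shifted solutions converge on compact intervals to a solution with the same input. It is active with the same constants, and it satisfies $c^{\mathsf T}\Phi^i\equiv0$ on an interval for some $c\ne0$. The $\Phi_j$ are linearly independent polynomials, so this contradicts Theorem 1.

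For $\Psi$, include its bounded state in the subsequence, and note that $c^{\mathsf T}\Psi\equiv0$ implies $c^{\mathsf T}\Phi^i\equiv0$.

Conversely, suppose neuron $i$ is not active. Then $v_i$ varies by less than $1/n$ on some interval of length $2n$. By (1b), its intrinsic gates are within $o(1)$ of constants on the second half of that interval. So are two entries of $\Phi^i$, and (4) fails for every $T$. ∎

Now suppose that all voltages are measured and only the $\mu_j$ are unknown. We use the observer of Zhang [16] with a constant diagonal gain, together with the gate observer of [1]. For $j\in i$, put $\hat\Phi_j=-g_j(\hat w)(v_i-\nu_j)$ and

$$\begin{aligned}
\dot{\hat w}_a&=F_a(v,\hat w_a),\qquad \dot\psi_j=-\gamma\psi_j+\hat\Phi_j,\qquad \dot{\hat\mu}_j=\gamma_j\psi_j(v_i-\hat v_i),\\
\dot{\hat v}_i&=u_i+\sum_{j\in i}\hat\Phi_j\hat\mu_j+\Big(\gamma+\sum_{j\in i}\gamma_j\psi_j^2\Big)(v_i-\hat v_i).
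\end{aligned} \tag{5}$$

Besides a copy of $x$, this observer has two states per conductance. Each conductance is updated from its own regressor and its neuron's voltage error.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose every neuron is active. For all gains $\gamma,\gamma_j>0$ and all initial estimates, the errors in $\hat v,\hat w,\hat\mu$ tend to zero exponentially.

*Proof.* The gate errors decay exponentially, and hence so does $\Phi-\hat\Phi$. By Theorem 2, the vector $\psi$ of each neuron satisfies (4) for large $t$. For that neuron, put $\tilde\mu=\mu-\hat\mu$, $\Gamma=\operatorname{diag}(\gamma_j)$ and $\eta=v_i-\hat v_i-\psi^{\mathsf T}\tilde\mu$. Then

$$\dot\eta=-\gamma\eta+(\Phi^i-\hat\Phi^i)^{\mathsf T}\mu,\qquad \dot{\tilde\mu}=-\Gamma\psi\psi^{\mathsf T}\tilde\mu-\Gamma\psi\eta.$$

Thus $\eta$ decays exponentially. The homogeneous equation for $\tilde\mu$ is uniformly exponentially stable because $\psi$ is bounded and PE [17]. ∎

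**Remark 3.** The same argument verifies the PE hypothesis of the least-squares observer in [1, Theorem 1], and part (i) of [2, Assumption 3]. The additional gain inequality in part (ii) is not needed for (5).

## IV. Application to single-electrode recordings

We now measure only $v_1$, and treat $x$, $\theta$ and $p$ as unknown. Let $M$ be their total number of entries.

**Assumption 3.** The pair $(\theta,p)$ is generic, and every other neuron has a directed synaptic path to neuron 1.

Let $\mathbb F_0$ be the field of functions generated by $\Bbbk_0$, the inputs and their derivatives. The tuple $Z=(x,e,k,\theta)$ has $M$ entries.

**Proposition 1.** Under Assumptions 1 and 3, consider a solution along which no voltage is constant. The entries of $Z$ are algebraically independent over $\mathbb F_0$, and each is algebraic over $\mathbb F_0(v_1,\dot v_1,\ddot v_1,\dots)$.

*Proof.* See Appendix B. ∎

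**Theorem 3.** In the setting of Proposition 1, consider a second network satisfying Assumption 1, with at most $M$ unknowns. Its inputs and reversal potentials are taken from those of the first network. Its size, wiring and parameter values are otherwise arbitrary. Suppose that one of its solutions satisfies $\tilde v_1=v_1$ on an interval.

Then, after relabelling, the two networks have the same neurons, gates and currents, and

$$\tilde w=w,\quad \tilde e=e,\quad (\tilde\mu,\tilde{\underline\tau},\tilde\alpha,\tilde\beta)=(\mu,\underline\tau,\alpha,\beta),\quad \tilde v_i=A_iv_i+B_i.$$

The constants $A_i\ne0$ and $B_i$ satisfy $\tilde\nu_j=A_i\nu_j+B_i$ for every gated current $j\in i$. If matching currents have equal reversal potentials, then $\tilde x=x$, $\tilde\theta=\theta$ and $\tilde p=p$.

*Proof.* See Appendix C. ∎

To estimate the unknowns online, write the dynamics of $X=(x,\theta,p)$ as $\dot X=H(t,X)$, with output $v_1=CX$. We use an extended Kalman observer with exponential forgetting, in the spirit of [18]:

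$$\dot{\hat X}=H(t,\hat X)+S^{-1}C^{\mathsf T}(v_1-C\hat X),\qquad \dot S=-\gamma S-\hat J^{\mathsf T}S-S\hat J+C^{\mathsf T}C. \tag{6}$$

Here $\hat J=\partial_XH(t,\hat X)$ and $S(0)=I$.

**Theorem 4.** Let Assumptions 1–3 hold, and let every neuron be active. For every sufficiently large $\gamma$, the error $\hat X-X$ tends to zero exponentially whenever it is initially small enough.

*Proof.* By Proposition 1, some $M$ time derivatives of $v_1$ are algebraically independent over $\mathbb F_0$. Their Jacobian determinant with respect to $Z$ is therefore a nonzero rational function. It does not vanish identically along any solution without constant voltages. Along such a solution, every solution of the variational equation with $\delta v_1\equiv0$ on an interval has $\delta Z=0$, and hence $\delta X=0$.

The compactness argument of Theorem 2 now gives a uniform positive lower bound on the observability Gramian over windows of length one. By continuity, half of this bound holds for $\hat J$ while $\hat X$ stays in a thin tube around $X$.

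Let $L$ bound $\|\hat J\|$ in that tube, and take $\gamma>2L$. With $\Pi$ the transition matrix of $\hat J$,

$$S(t)=e^{-\gamma t}\Pi(0,t)^{\mathsf T}\Pi(0,t)+\int_0^te^{-\gamma(t-s)}\Pi(s,t)^{\mathsf T}C^{\mathsf T}C\,\Pi(s,t)\,ds.$$

Hence $S$ and $S^{-1}$ are uniformly bounded up to any exit time from the tube. The function $V=(\hat X-X)^{\mathsf T}S(\hat X-X)$ satisfies $\dot V\le-\gamma V+O(V^{3/2})$. For small $V(0)$ there is no exit, and $V$ decays exponentially. ∎

**Example 1.** Consider the two mutually inhibiting Hodgkin–Huxley neurons of [2], with constant conductances. The inputs used there have a common period of 1260 ms. The model has 10 states, and $(\theta,p)$ has 52 entries.

Perturb these entries by an arbitrarily small random vector with a density. With probability one, the following holds on every trajectory along which both cells are active. The observer (5) learns all conductances from the two voltages. Moreover, $v_1$ alone determines all 62 unknowns in the sense of Theorem 3. The same is true with constant inputs.

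## V. Discussion

For generic kinetics, the excitation hypothesis of adaptive observers can be replaced by a condition visible in the recordings, namely that every neuron remains active. In particular, a circuit that oscillates on its own needs no probing signal.

The results are qualitative. They give no lower bound on $\delta$ in (4), and a distant neuron may have a very small effect on $v_1$. Exact uniqueness is therefore compatible with the numerical difficulties in [9], and with the similar rhythms produced by different parameter sets in [19].

Three questions remain open. The first is to bound the excitation level in terms of network size. The second concerns cells with exactly identical kinetics, which belong to our exceptional set. The third is whether Theorem 3 extends, after removal of redundant cells, to competing networks with more than $M$ unknowns.

## Appendix

Put $\ell_b=k_b-2q_bv_i$ and $\partial_a=\partial/\partial w_a$. When the $e_b$ are treated as additional coordinates, differentiation along (1) becomes

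$$D=\partial_t+\sum_if_i\nabla_i+\sum_aF_a\partial_a,\qquad \nabla_i=\partial_{v_i}+\sum_{b\in i}\ell_be_b\partial_{e_b}. \tag{7}$$

Exponentials of polynomials with nonconstant pairwise differences are linearly independent over the rational functions. Since the $k_b$ are linearly independent over $\mathbb Q$, we obtain the following fact.

**(∗)** For any values of the $r_b$, the functions $v_i$ and $e_b(v_i)$, $b\in i$, are algebraically independent.

### A. Proof of Theorem 1

We prove the theorem for all *reductions* of the network. A reduction keeps a nonempty set $U$ of neurons and clamps some synaptic gates at rational values, including all those belonging to neurons outside $U$. Its state $x$ consists of the voltages and unclamped gates of $U$. Its vector $e$ contains all $B=B_U$ exponentials of $U$, of which $B_0$ belong to clamped gates.

We use induction on $n=\dim x$. Each neuron has at least two intrinsic gates, and each intrinsic gate has two exponentials. Therefore

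$$n+B_0<B. \tag{8}$$

Fix a solution without constant voltages. Let $\mathcal I$ be the ideal of elements of $\mathcal A[x,e,\varphi]$ that vanish along it. By analyticity $\mathcal I$ is prime, and it is stable under $D$.

For an unclamped gate, the equations exclude $w_a\equiv0$ and $w_a\equiv1$. For an intrinsic gate they also exclude $w_a\equiv\sigma_a$, which would make $v_i$ constant.

Steps 1–4 show that **$\mathcal I$ is stable under $\partial_a$ for some unclamped gate $a$.**

*Step 1: some slope is not determined by the state.* Let $\mathcal A_0$ be the countable ring generated by $\Bbbk$, the inputs and their derivatives. Let $\mathbb F$ be its fraction field. Along the solution,

$$\operatorname{trdeg}_{\mathbb F}(x,e,k)\ge2B. \tag{9}$$

To see this, choose a transcendence basis among these functions, and a polynomial equation over that basis for each remaining function. Evaluate at a rational time where no leading coefficient vanishes. The values then have transcendence degree over $\Bbbk$ at most the size of the basis, and (3) applies.

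Call $b$ and $b'$ equivalent if $\log e_b\equiv\varrho\log e_{b'}$ along the solution for some nonzero rational $\varrho$. Call $b$ *good* if it is alone in its class and its gate is unclamped.

Suppose $b\in i$ and $b'\in l$ are equivalent. Then $e_b$ is algebraic over $\mathbb Q(e_{b'})$. The identity $\ell_bf_i=\varrho\,\ell_{b'}f_l$ also gives $k_b\in\mathbb F(x,k_{b'})$.

Let $\mathbb K$ be generated over $\mathbb F$ by $x$, $e$ and the slopes $k_b$ that are not good. Over $\mathbb F(x)$, a good class adds at most one to its transcendence degree, and any other class adds at most two. Hence

$$\operatorname{trdeg}_{\mathbb F}\mathbb K\le n+B+B_0<2B.$$

By (9), some good slope is transcendental over $\mathbb K$.

*Step 2: deformation to infinite slope.* Suppose that no $\partial_a$ preserves $\mathcal I$. A complex vector space is not a finite union of proper subspaces. So there is a polynomial $P\in\mathcal I$ in $(x,e)$ with $\partial_aP\notin\mathcal I$ for every unclamped $a$. Write $P=P(t,x,e;c)$ as a linear combination of elements of $\mathcal A_0[x,e]$, with complex coefficient vector $c$.

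Choose a time $t_0$ at which no nonzero function in the countable ring $\mathcal A_0[x,e,\log e,k,c]$ vanishes. Evaluation at $t_0$ embeds $\mathbb K(k,c)$ in $\mathbb C$. Write $x_0,e_0$ for the values at $t_0$.

The expressions $(D^mP)(t_0,x_0,e_0)$, $m\ge0$, are polynomials in $(k,c)$ over $\mathbb K$, and they vanish at the actual point $(k,c)$. They therefore vanish on the smallest $\mathbb K$-algebraic set containing that point.

On a complex component of this set through the point, the slopes that are not good are constant. By Step 1, some good slope is not constant. Choose an irreducible curve in the component, through the point, along which this slope varies. The slope has a pole on the smooth completion of the curve. A local parameter $\epsilon$ there gives meromorphic germs $k(\epsilon),c(\epsilon)$ with three properties:

- Some slope has a pole, and only good slopes have poles.
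- For small $\epsilon\ne0$, the function $P(\,\cdot\,;c(\epsilon))$ vanishes along the complex solution of (7) with slopes $k(\epsilon)$ starting at $(t_0,x_0,e_0)$, because all its derivatives vanish initially.
- For every unclamped gate $a$,
$$(\partial_aP)(t_0,x_0,e_0;c(\epsilon))\not\equiv0. \tag{10}$$

Multiplying $c(\epsilon)$ by a power of $\epsilon$, we may assume that it is holomorphic.

*Step 3: the fast system.* Let $m\ge1$ be the largest pole order among the slopes. For $b\in i$, set

$$t=t_0+\epsilon^ms,\qquad \lambda_b=f_i(t_0,x_0)\lim_{\epsilon\to0}\epsilon^mk_b(\epsilon),\qquad e_b=e^{\lambda_bs}y_b.$$

Call $b$ *fast* if $\lambda_b\ne0$. Fast indices exist because $f_i(t_0,x_0)\ne0$ for every $i$, and they are good. The variables $z=(t,x,y)$ satisfy

$$t'=\epsilon^m,\quad v_i'=\epsilon^mf_i,\quad w_a'=\epsilon^mF_a,\quad y_b'=(\epsilon^m\ell_bf_i-\lambda_b)y_b. \tag{11}$$

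The solution $z(s,\epsilon)$ starting at $z_0=(t_0,x_0,e_0)$ is holomorphic near $(0,0)$, and $z(s,0)=z_0$.

We regard the fast functions $\varphi_b$ as signals, and write (11) as

$$z'=\sum_h\omega_h(s,\epsilon)\,V_h(z,\epsilon),\qquad\omega_0=1.$$

The terms with $h\ne0$ are listed below, where $b$ is the sigmoid of gate $a$ and $b'$ its time constant. All other terms go into $V_0$.

| Gate | Signal $\omega_h$ | Field $\epsilon^{-m}V_h$ |
|---|---|---|
| synaptic, $b$ fast | $\varphi_b$ | $\alpha_a(1-w_a)\partial_a$ |
| intrinsic, only $b$ fast | $\varphi_b$ | $\underline\tau_a^{-1}\varphi_{b'}\partial_a$ |
| intrinsic, only $b'$ fast | $\varphi_{b'}$ | $\underline\tau_a^{-1}(\varphi_b-w_a)\partial_a$ |
| intrinsic, both fast | $\varphi_b\varphi_{b'}$ and $\varphi_{b'}$ | $\underline\tau_a^{-1}\partial_a$ and $-\underline\tau_a^{-1}w_a\partial_a$ |

At $\epsilon=0$ the signals lie in the differential field $\mathcal E$ generated over $\mathbb C$ by the functions $e^{\lambda_bs}$. We claim that no nontrivial constant linear combination of them has a primitive in $\mathcal E$.

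The poles of a fast $\varphi_b$ are simple, and are given by

$$\lambda_bs\in-\log e_b(t_0)+\mathrm i\pi(2\mathbb Z+1).$$

If two fast indices shared two poles, their ratio $\lambda_b/\lambda_{b'}$ would be a rational number $\varrho$. Taking real parts would give $\log e_b(t_0)=\varrho\log e_{b'}(t_0)$. By the choice of $t_0$ the indices would be equivalent, which is impossible for good indices. Thus every fast $\varphi_b$ has a pole at which all the others are finite and nonzero.

A derivative has no residues. This eliminates first the coefficients of the products $\varphi_b\varphi_{b'}$, and then those of the single $\varphi_b$. The coefficient of $\omega_0$ vanishes because $s\notin\mathcal E$. This proves the claim.

For a word $J$ in the indices $h$, define iterated integrals by $I_\emptyset=1$ and $I_{hJ}=\int_0^s\omega_hI_J$. By [14, Theorem 1], the iterated integrals of signals in a differential field are linearly independent over that field exactly when the claimed property holds. Hence the functions $I_J(s,0)$ are linearly independent over $\mathcal E$.

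*Step 4: expansion of the relation.* Substituting $e_b=e^{\lambda_bs}y_b$ gives a finite sum $P=\sum_\lambda e^{\lambda s}P_\lambda(z,\epsilon)$ with distinct exponents $\lambda$. For $J=h_1\cdots h_r$, put $V_J=V_{h_r}\cdots V_{h_1}$.

Give weight two to $\epsilon$, weight one to $t-t_0$ and $x-x_0$, and weight zero to $y$. By (11), each $V_h$ raises the lowest weight of a holomorphic germ by at least one. Since $z(s,\epsilon)-z_0=O(\epsilon)$, we have

$$V_JP_\lambda(z(s,\epsilon),\epsilon)=O(|\epsilon|^{|J|/2})$$

uniformly for small $s$. Put $c_{J,\lambda}(\epsilon)=V_JP_\lambda(z_0,\epsilon)$. Repeated use of the fundamental theorem of calculus gives, for every $r$,

$$0=\sum_\lambda\sum_{|J|<r}c_{J,\lambda}(\epsilon)\,e^{\lambda s}I_J(s,\epsilon)+O(|\epsilon|^{r/2}).$$

Suppose some $c_{J,\lambda}$ is not identically zero. Let $d$ be the least order of vanishing among them, and take $r>2d$. The coefficient of $\epsilon^d$ is then a nontrivial linear relation among the functions $e^{\lambda s}I_J(s,0)$, contrary to Step 3.

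So all $c_{J,\lambda}$ vanish. Take $J=h$, where $V_h$ is the first field listed for a gate with a fast exponential, and sum over $\lambda$. At $z_0$ this field is a nonzero multiple of $\partial_a$, so we contradict (10). Hence some $\partial_a$ preserves $\mathcal I$.

*Step 5: induction.* The derivations preserving $\mathcal I$ form a module closed under brackets. Since $\mathcal I$ is prime, a factor outside $\mathcal I$ can be cancelled from such a derivation.

If $a$ is synaptic, let $\mathcal S=\{w_a\}$. If $a\in i$ is intrinsic, then

$$[\partial_a,D]=(\partial_af_i)\nabla_i+(\partial_aF_a)\partial_a,\qquad\partial_af_i\notin\mathcal I,$$

so $\nabla_i$ preserves $\mathcal I$. Every polynomial in $\mathcal I$ thus vanishes along the $\nabla_i$-orbit of each point of the solution. By (∗), its coefficients with respect to $v_i$ and the $e_b$, $b\in i$, lie in $\mathcal I$. Hence $\partial_{v_i}$ and these $\partial_{e_b}$ preserve $\mathcal I$.

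For the sigmoid $b$ of any unclamped gate $a'\in i$, we have

$$[\partial_{e_b},D]=(\partial_{e_b}F_{a'})\partial_{a'}+\ell_bf_i\partial_{e_b},\qquad \partial_{e_b}F_{a'}\notin\mathcal I.$$

So $\partial_{a'}$ preserves $\mathcal I$ as well. In the intrinsic case, let $\mathcal S$ consist of all coordinates of neuron $i$.

In both cases, the coefficients with respect to $\mathcal S$ of any polynomial in $\mathcal I$ lie in $\mathcal I$. Suppose $\mathcal I\ne0$. Then the ideal $\mathcal I'$ of relations not involving $\mathcal S$ is nonzero. If no other neuron remains and $a$ is intrinsic, this is already impossible.

Otherwise, the only members of $\mathcal S$ that enter the equations of the remaining coordinates are synaptic gates. For $Q\in\mathcal I'$, every coefficient of $DQ$ with respect to these gates lies in $\mathcal I'$. So $\mathcal I'$ is stable under the dynamics obtained by clamping them at any values.

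Choose a time at which all $\dot v_l\ne0$. Clamp these gates at rational values close to their actual ones, and restart the remaining variables from their actual values. We obtain a solution of a smaller reduction, with no constant voltage, along which $\mathcal I'$ vanishes. This contradicts the induction hypothesis. ∎

### B. Proof of Proposition 1

The entries of $(\theta,k)$ are algebraically independent over $\Bbbk_0$. Evaluating coefficients at rational times shows that they are also independent over $\mathbb F_0$. Theorem 1 then gives the first assertion. Thus $K=\mathbb F_0(Z)$ is a field of rational functions, with derivation (7).

We use two standard facts about an algebraic function $Y$ of one variable. The differential $dY$ has no residues, and it vanishes if its poles are at most simple. The differential $dY/Y$ has simple poles with integer residues. In particular, with $E=e_b\partial_{e_b}$,

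$$EY=c_0+c_1\varphi_b,\quad Ec_0=Ec_1=0\quad\Longrightarrow\quad c_0=c_1=0. \tag{12}$$

For $b\in i$, we can write

$$D=\ell_bf_iE+X_0+\varphi_bX_1, \tag{13}$$

where the derivations $X_0,X_1$ involve neither $e_b$ nor $k_b$. With $\epsilon=1/k_b$, we have $1/\ell_b=O(\epsilon)$.

Let $\mathcal F$ be the field of elements of $K$ that are algebraic over $\mathbb F_0(v_1,\dot v_1,\dots)$. It is stable under $D$. We must show that $\mathcal F=K$.

**Lemma 2.** Let $Q\in\mathcal F$ be independent of $e$, with $\partial_aQ\ne0$. For every exponential $b$ of gate $a$, we have $e_b\in\mathcal F$ and $\partial_{e_b}\mathcal F\subset\mathcal F$.

*Proof.* Let $\mathcal N$ be the space of derivations of $K$ vanishing on $\mathcal F$. Their common kernel is $\mathcal F$, and $[D,\mathcal N]\subset\mathcal N$. The space

$$\mathcal N'=\{\eta\in\mathcal N+KD:\ \eta e_b=0\}$$

has the same dimension as $\mathcal N$. It is stable under the bracket with $D/(\ell_bf_i)$.

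Express a basis of $\mathcal N'$ in the coordinate derivations, including $\partial_t$. Pivot on a maximal minor of least order in $\epsilon$. The basis then has a matrix $[\,I\ \ \Lambda\,]$, where $\Lambda$ is a power series in $\epsilon$.

By (13), the brackets of $D/(\ell_bf_i)$ with this basis have a matrix $[\,R_1\ \ E\Lambda+R_2\,]$. Stability gives $E\Lambda=R_1\Lambda-R_2$. Here $R_1$ and $R_2$ are $O(\epsilon)$. They depend on $e_b$ only through $\Lambda$, its derivatives, and one affine occurrence of $\varphi_b$.

Suppose the coefficients of $\Lambda$ below order $d$ are independent of $e_b$. Then each entry of the coefficient of order $d$ satisfies the hypothesis of (12). By induction, $E\Lambda=0$.

Each basis vector $\eta$ satisfies $\eta Q=\eta_t\,DQ$, where $\eta_t$ is its $\partial_t$-component. Both $\eta Q$ and $\eta_t$ are independent of $e_b$, whereas $\partial_{e_b}DQ=(\partial_{e_b}F_a)\partial_aQ\ne0$. Hence $\eta_t=0$, and $\mathcal N'=\mathcal N$. So $\mathcal N$ annihilates $e_b$ and has a basis commuting with $\partial_{e_b}$. Both assertions follow. ∎

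Suppose that $cf_i\in\mathcal F$ for some nonzero constant $c$. This holds for $i=1$ with $c=1$. Lemma 2 then applies to every gate $a$ occurring in $f_i$. For any $Q\in\mathcal F$ independent of $e$, differentiating $DQ$ in the exponentials of $a$ shows that $\mathcal F$ contains

$$\underline\tau_a^{-1}\partial_aQ\ \text{ and }\ \underline\tau_a^{-1}w_a\partial_aQ\quad(a\text{ intrinsic}),\qquad L_aQ:=\alpha_a(1-w_a)\partial_aQ\quad(a\text{ synaptic}).$$

*Intrinsic currents.* Taking $Q=cf_i$ gives $w_a\in\mathcal F$. Taking $Q=w_a$ then gives $\underline\tau_a\in\mathcal F$. Repeated differentiation of $cf_i$ in the gates gives $c\mu_j(v_i-\nu_j)\in\mathcal F$. Applying $D$ and dividing by $cf_i$ gives $\mu_j\in\mathcal F$. Two distinct reversal potentials now give $c,v_i\in\mathcal F$.

*Synaptic currents.* For $g_j=w_a$, the following elements lie successively in $\mathcal F$:

$$Y=\frac{-L_af_i}{v_i-\nu_j}=\alpha_a\mu_j(1-w_a),\qquad \frac{-L_aY}{Y}=\alpha_a,$$

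$$Y'=\frac{DY}{Y}+\alpha_a\sigma_a=\frac{\beta_aw_a}{1-w_a},\qquad L_aY'=\frac{\alpha_a\beta_a}{1-w_a}.$$

Hence $w_a,\beta_a,\mu_j\in\mathcal F$. The remaining term of $f_i$ gives the leak conductance.

If $b$ is the sigmoid of a synaptic gate from neuron $l$ to neuron $i$, then $k_bf_l=De_b/e_b\in\mathcal F$. The argument therefore passes to neuron $l$, and by Assumption 3 it reaches every neuron and gate.

Finally, $\ell_b=De_b/(e_bf_i)$ and $D\ell_b=-2q_bf_i$ give $q_b,k_b\in\mathcal F$. ∎

### C. Proof of Theorem 3

The field $\mathbb F_0(\tilde Z)$ contains all derivatives of $v_1$ and has at most $M$ generators. By Proposition 1, $\tilde Z$ therefore has exactly $M$ algebraically independent entries. Both $Z$ and $\tilde Z$ are transcendence bases of one algebraically closed differential field $\overline K$ over $\mathbb F_0$.

From here on we use only this fact and Assumption 1, so the two networks play symmetric roles. Let $\mathbb L\subset\overline K$ be the algebraic closure of $\mathbb F_0(\theta,k)$.

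**Lemma 3.** If $Y_1,Y_2\in\overline K$ satisfy $DY_1/Y_1=DY_2$, then there are $m_b\in\mathbb Q$ and $y,y'\in\mathbb L$ with

$$Y_1=y\prod_be_b^{m_b},\qquad Y_2=y'+\sum_i\sum_{b\in i}m_b(k_bv_i-q_bv_i^2).$$

*Proof.* Put $G=\log Y_1-Y_2$. We use only its derivatives, which lie in $\overline K$. Fix $b\in i$, and expand $Y_1,Y_2$ as Puiseux series in $\epsilon=1/k_b$. Apart from a multiple of $\log\epsilon$, the expansion of $G$ has algebraic coefficients, with one additional logarithm of an algebraic function at order zero. By (13),

$$EG=-\frac{X_0G+\varphi_bX_1G}{\ell_bf_i}.$$

We show, order by order, that $EG=m_b+n_b(1-\varphi_b)$ with $m_b,n_b\in\mathbb Q$. Suppose this holds below order $d$. Since $X_0,X_1$ commute with $E$ and annihilate $\varphi_b$, the coefficients of $X_0G$ and $X_1G$ below order $d$ are independent of $e_b$. So the coefficient of $EG$ at order $d$ is $c_0+c_1\varphi_b$, with $c_0,c_1$ independent of $e_b$. For $d\ne0$ it vanishes by (12). For $d=0$, residues show that $c_0,c_1\in\mathbb Q$.

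Put $y=Y_1\prod_be_b^{-m_b}(1+e_b)^{-n_b}$. As differentials in any one $e_b$, we have $dy/y=dY_2$. The poles are at most simple, so both sides vanish. Thus $G_0=\log y-Y_2$ is independent of $e$, and

$$DG_0+\sum_i\sum_{b\in i}\big(m_b+n_b(1-\varphi_b)\big)\ell_bf_i=0. \tag{14}$$

Compare coefficients of the $\varphi$'s in (14). For an intrinsic gate, the coefficient of $\varphi_b\varphi_{b'}$ gives $\partial_aG_0=0$, and then $n_b=n_{b'}=0$. For a synaptic gate $a\in i$, we get $\alpha_a(1-w_a)\partial_aG_0=n_bk_bf_i$. The left side is independent of the intrinsic gates and $f_i$ is not, so both sides vanish.

Differentiating (14) in an intrinsic gate of neuron $i$ now gives $\partial_{v_i}G_0=-\sum_{b\in i}m_b\ell_b$. Define $y'$ by the formula in the lemma. Then $dy/y=dy'$ in each coordinate of $x$, so both sides vanish again. Hence $y,y'\in\mathbb L$. ∎

Taking $Y_1=1$ shows that all constants of $\overline K$ lie in $\mathbb L$. By symmetry, both networks define the same field $\mathbb L$. So $(x,e)$ and $(\tilde x,\tilde e)$ are both transcendence bases over $\mathbb L$.

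*Step 1: voltages.* Apply Lemma 3 to a sigmoid and to a time constant of neuron $l$ in the second network. Both $\tilde v_l$ and $\tilde v_l^2$ are then polynomials in $v$ over $\mathbb L$, of degree at most two and without mixed terms. Hence

$$\tilde v_l=Av_i+B$$

for one index $i$, with $A$ a nonzero real constant and $B\in\mathbb L$. Independence and symmetry make $l\mapsto i$ a bijection.

*Step 2: each gate $\tilde w$ is algebraic over $\mathbb L(w)$.* We have $D\tilde w=\tilde F$, where $\tilde F$ is affine in $\tilde w$. By Lemma 3, its coefficients are algebraic over $\mathbb L(e)$.

Fix a neuron $i$ and one of its intrinsic gates $W$, occurring with degree $d\ge1$ in current $j$. Expand $\tilde w=\sum_nY_nW^{-n}$ as a Puiseux series at $W=\infty$. Suppose $n$ is the least index with $\nabla_iY_n\ne0$, and compare coefficients of $W^{d-n}$ in

$$f_i\nabla_i\tilde w=\tilde F-(D-f_i\nabla_i)\tilde w.$$

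The operations on the right do not raise the degree in $W$, and their coefficients do not contain $v_i$. So only earlier coefficients of $\tilde w$ contribute there. These are annihilated by $\nabla_i$, and hence are independent of $v_i$ by (∗). It follows that

$$\nabla_iY_n=\frac{R}{v_i-\nu_j},$$

with $R\ne0$ independent of $v_i$.

This is impossible. At $v_i=\nu_j$, the order of $\nabla_iY_n$ is less than $-1$ if $Y_n$ has a pole, and greater than $-1$ otherwise. Thus $\nabla_i\tilde w=0$ for every $i$. By (∗), $\tilde w$ is independent of $v$ and $e$, and

$$\partial_t\tilde w+\sum_aF_a\,\partial_a\tilde w=\tilde F. \tag{15}$$

*Step 3: exponentials.* Regard (15) as an identity of rational functions in suitable roots of the $e_b$. For each exponential $\tilde e$ of the gate, the right side has poles where $\tilde e=-1$. The left side has poles only where some $e_b=-1$. By Lemma 3, it follows that $\tilde e=ye_b^m$ for a single $b$, and that $\tilde e=-1$ implies $e_b=-1$. The converse implication holds by symmetry.

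Write $e_b=z^n$ and $\tilde e=yz^{n'}$ with integers $n,n'$. The equations $z^n=-1$ and $yz^{n'}=-1$ have the same roots, so $\tilde e=e_b^{\pm1}$. Comparing the exponents in Lemma 3 shows that $\tilde e$ and $e_b$ belong to matching neurons, and that $\tilde qA^2=\pm q_b$. Thus sigmoids match sigmoids, and time constants match time constants with the plus sign.

*Step 4: gates.* Let $\tilde w$ be intrinsic. Its sigmoid is $\varphi_b$ or $1-\varphi_b$. Put $w^*=\tilde w$ or $w^*=1-\tilde w$ accordingly, so that

$$Dw^*=\varphi_{b'}(\varphi_b-w^*)/\tilde{\underline\tau}.$$

The coefficient of $\varphi_b\varphi_{b'}$ shows that $b$ and $b'$ belong to one intrinsic gate $a$, with $\partial_aw^*=\underline\tau_a/\tilde{\underline\tau}$. The coefficient of $\varphi_{b'}$ then gives $w^*=w_a$, and so $\tilde{\underline\tau}=\underline\tau_a$.

Let $\tilde w$ be synaptic. By (15), its sigmoid matches that of a synaptic gate $a$, and $\tilde w$ depends on no other gate. Put $z=1-w_a$. The coefficient of $\varphi_b$ gives $1-\tilde w=cz^\varrho$, where $c\in\mathbb L\setminus\{0\}$ and $\varrho=\pm\tilde\alpha/\alpha_a$, with the sign from Step 3.

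The remaining terms of (15) say that $\beta_a\varrho cz^{\varrho-1}-\tilde\beta$ is an $\mathbb L$-multiple of $z^\varrho$. Hence $\varrho=1$, the sign is plus, and $c=\tilde\beta/\beta_a$. The coefficient of $z$ then gives $\tilde\beta=\beta_a$, so $\tilde w=w_a$. By independence and symmetry, the matching of gates is a bijection.

*Step 5: currents.* The coefficient of $v_i$ in $\tilde f_l=Af_i+DB$ gives

$$\sum_{j\in l}\tilde\mu_j\tilde g_j(\tilde w)=\sum_{j\in i}\mu_jg_j(w).$$

Suppose an intrinsic gate satisfied $\tilde w=1-w_a$. Its current would contribute a monomial containing $w_a$ with a negative coefficient, and no other current could cancel it. All coefficients on the right are positive, so this cannot happen.

Therefore $\tilde w=w$ and $\tilde e=e$, and the currents and their conductances agree. The coefficient of each nonconstant $g_j$ in the remaining terms gives $\tilde\nu_j=A\nu_j+B$, so $B$ is constant.

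If matching reversal potentials agree, two distinct ones force $A=1$ and $B=0$. Since no voltage is constant, $\tilde e=e$ then gives $(\tilde r,\tilde k,\tilde q)=(r,k,q)$. ∎

## References

[1] T. B. Burghi and R. Sepulchre, "Adaptive observers for biophysical neuronal circuits," arXiv:2111.02176.

[2] T. B. Burghi, T. O'Leary and R. Sepulchre, "Distributed online estimation of biophysical neural networks," arXiv:2204.01472.

[3] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, 1986.

[4] T. B. Burghi, M. Schoukens and R. Sepulchre, "Feedback identification of conductance-based models," arXiv:2002.09626.

[5] A. Padoan, G. Scarciotti and A. Astolfi, "A geometric characterization of the persistence of excitation condition for the solutions of autonomous systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

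[6] C. Wang, T. Chen, G. Chen and D. J. Hill, "Deterministic learning of nonlinear dynamical systems," *Int. J. Bifurcation and Chaos*, vol. 19, 2009.

[7] D. Fairhurst, I. Tyukin, H. Nijmeijer and C. van Leeuwen, "Observers for canonic models of neural oscillators," arXiv:0905.0149.

[8] O. J. Walch and M. C. Eisenberg, "Parameter identifiability and identifiable combinations in generalized Hodgkin–Huxley models," arXiv:1511.05227.

[9] E. Armstrong, "Statistical data assimilation for estimating electrophysiology simultaneously with connectivity within a biological neuronal network," arXiv:1711.03834.

[10] R. Joly, "Observation and inverse problems in coupled cell networks," arXiv:1103.1720.

[11] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, 1994.

[12] K.-T. Chen, "Iterated path integrals," *Bull. Amer. Math. Soc.*, vol. 83, 1977.

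[13] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[14] M. Deneufchâtel, G. H. E. Duchamp, Hoang Ngoc Minh and A. I. Solomon, "Independence of hyperlogarithms over function fields via algebraic combinatorics," arXiv:1101.4497.

[15] M. Rosenlicht, "Integration in finite terms," *Amer. Math. Monthly*, vol. 79, 1972.

[16] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[17] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[18] K. Reif, F. Sonnemann and R. Unbehauen, "An EKF-based nonlinear observer with a prescribed degree of stability," *Automatica*, vol. 34, 1998.

[19] A. A. Prinz, D. Bucher and E. Marder, "Similar network activity from disparate circuit parameters," *Nature Neuroscience*, vol. 7, 2004.
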